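\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}
\title{Generic KKT Conditions for Multiobjective Optimal Control Problems with Endpoint and Regular Mixed Constraints: Regularization by Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the hypotheses used to obtain normal multipliers in multiobjective optimal control can be removed by a small perturbation. We consider nonlinear systems whose nearly active mixed constraints have uniformly independent control gradients. The state argument and the velocity are perturbed by random affine maps which are H\"older continuous in time, with any prescribed exponent less than one. Almost surely, each Pontryagin extremal is then determined by its initial data, and there are no singular arcs. After almost every affine perturbation of the endpoint constraints, every local weak Pareto solution in the sense of Pontryagin satisfies the KKT conditions, for all objectives and any number of them. For bounded control sets and dynamics of linear growth, normality holds on an open dense set of perturbations, and the reachable set is almost surely compact without any convexity assumption. The range of exponents is sharp: we construct a system which keeps an abnormal multiplier under all perturbations of this form with small Lipschitz norm.
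\end{abstract}

\section{Introduction}

This paper concerns the multiobjective optimal control problem (P):
\begin{align}
&\min_{u\in L^\infty([0,1],\R^m)} J(x,u)=\big(J_1(x,u),\dots,J_k(x,u)\big)\quad\text{subject to:}\label{P1}\\
&x(t)=x_0+\int_0^t\varphi(s,x(s),u(s))\,ds,\quad t\in[0,1],\label{P2}\\
&h_i(x(1))\le0\quad(1\le i\le q_0),\qquad h_i(x(1))=0\quad(q_0<i\le q),\label{P3}\\
&g(t,x(t),u(t))\le0\quad\text{for a.a. }t\in[0,1].\label{P4}
\end{align}
Here $x(t)\in\R^n$, the mapping $g$ takes values in $\R^r$, vector inequalities are read componentwise, and
\[
J_i(x,u)=\ell_i(x(1))+\int_0^1L_i(t,x(t),u(t))\,dt,\quad i=1,\dots,k.
\]
The maximum principle attaches to a Pareto solution a multiplier whose component $\lambda\in\R^k_+$ weighs the objectives. The resulting conditions are of KKT type if $\lambda\ne0$. If $\lambda=0$, the multiplier is abnormal and the objectives disappear from the conditions. We call the constraint system \eqref{P2}--\eqref{P4} \emph{normal} if no feasible process has an abnormal multiplier.

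In the presence of endpoint constraints, normality is hard to establish. Zeidan \cite{Zeidan} related it to controllability of the linearized system. Adly and Kien \cite{AK}, whose paper is our starting point, obtained first- and second-order KKT conditions for Pareto solutions under either a controllability assumption or a condition of Mangasarian--Fromovitz type. More recent qualification and normality conditions are given in \cite{Becerril,Moreira,Tits}. Such hypotheses refer to the unknown solution or to a special structure of the system. With several objectives they have to be checked along a whole Pareto set. One would therefore like to know whether they are needed at all for typical data.

For sufficiently smooth programs in finite dimensions they are not, because of Sard's theorem \cite{SR}. For one objective and inequality constraints, Clarke's calmness argument \cite{Clarke} gives a normal multiplier at almost every constraint level. Its exceptional set depends on the cost, so it does not cover a continuum of scalarizations. Chitour, Jean and Tr\'elat \cite{CJT} excluded singular minimizers for generic control-affine systems with more than two vector fields, unconstrained controls and a fixed cost. For general systems there are two obstacles. First, Sard's theorem fails in infinite dimensions \cite{Kupka65}, and Lerario, Rizzi and Tiberio \cite{LRT} recently found a smooth endpoint map with no regular value (see also \cite{WZ}). Second, the maximized Hamiltonian is not smooth, so extremals cannot in general be parametrized by their initial covectors. They may follow singular arcs or branch, and such behavior can survive smooth perturbations \cite{Kupka90}.

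Our aim is to overcome both obstacles by a perturbation which is slightly rough in time. This is natural for (P), whose data are only required to be measurable in $t$. Given a continuous path $a(t)=(M(t),w(t))\in\R^{n\times n}\times\R^n$, a matrix $A\in\R^{q\times n}$ and a vector $b\in\R^q$, we replace $\varphi$, $g$ and $h$ by
\begin{equation}\label{pert}
\begin{gathered}
\varphi^a(t,x,u)=M(t)\varphi(t,x+w(t),u),\qquad g^a(t,x,u)=g(t,x+w(t),u),\\
h^{A,b}(x)=h(x)+Ax-b.
\end{gathered}
\end{equation}
The objectives and the initial state are left unchanged. The new problem is denoted by ${\rm P}(a,A,b)$, so that (P) is ${\rm P}(a_{\rm id},0,0)$ with $a_{\rm id}=(I,0)$.

We assume that the data are of class $C^2$ in $(x,u)$ and that the control gradients of the nearly active mixed constraints are linearly independent, uniformly on bounded sets. We add to $a_{\rm id}$, or to any continuous path, an arbitrarily small multiple of an explicit random path of class $C^\alpha$, where $\alpha<1$ is prescribed. The contributions of the paper are the following.
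\begin{enumerate}
\item Almost surely, extremals are determined by their initial data and have no singular arcs. The extremals from $x_0$ end in a set of Hausdorff dimension at most $n-1$ (Theorem \ref{T-ext}).
\item Almost surely, the constraint system is normal for all $(A,b)$ outside a set of codimension at least one. The KKT conditions then hold at every local weak Pareto solution in the sense of Pontryagin, simultaneously for all $k$ and all objectives (Theorem \ref{T-KKT}).
\item Suppose that the control sets are bounded and $\varphi$ has linear growth. Then normality holds on an open dense set of triples $(a,A,b)$ with $a\in C^\alpha$. Almost surely the reachable set is compact, so feasible problems with terminal costs have Pareto solutions without any convexity assumption (Theorem \ref{T-compact}).
\item Density of normality fails for Lipschitz perturbations, already when $n=2$ (Theorem \ref{T-sharp}).
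\end{enumerate}
To our knowledge, no generic normality theorem of this generality was available before, even for $k=1$. Generic existence without convexity is known when the cost is perturbed \cite{Zaslavski}. Here one perturbation of the system serves all terminal costs and all endpoint constraints.

The idea that a rough path restores uniqueness for an irregular differential equation comes from the theory of regularization by noise, in particular from Davie \cite{Davie}, Catellier and Gubinelli \cite{CG}, and Galeati and Gubinelli \cite{GG}. For bounded discontinuous vector fields, those results concern additive noise with H\"older index at most $1/2$. We need a result for differential inclusions, with noise acting multiplicatively on the adjoint variable. We prove one directly and reach every exponent below one. The reason is that the maximized Hamiltonian is semiconvex, so the oscillation of its gradient is controlled by a nonnegative second difference.

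The paper is organized as follows. Section 2 treats an abstract Hamiltonian inclusion. Section 3 contains the main results for (P) and the example which shows their sharpness. Section 4 applies them to a nonlinear version of the energy management model of \cite{AK}.

\section{Hamiltonian inclusion problem}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_0$ for the supremum norm, $\bar B(z,\rho)$ for a closed ball and $\dim$ for Hausdorff dimension. Put $\A=\R^{n\times n}\times\R^n$. For $a=(M,w)\in\A$ and for $y=(x,p)$ and $\zeta=(\zeta_1,\zeta_2)$ in $\R^{2n}$, let
\[
T_ay=(x+w,\,M^Tp),\qquad B_a\zeta=(M\zeta_2,\,-\zeta_1).
\]
Both maps are $R$-Lipschitz when $R\ge1$ and $|a|\le R$. Let $H\colon[0,1]\times\R^{2n}\to\R$ satisfy the following assumptions for some $K\ge1$.
\begin{enumerate}
\item[$(A1)$] $H(\cdot,z)$ is measurable for each $z$, and $H(t,\cdot)$ is $K$-Lipschitz for each $t$.
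\item[$(A2)$] $H(t,\cdot)+\frac K2|\cdot|^2$ is convex for each $t$.
\end{enumerate}
The subdifferential $\partial H(t,z)$ is the set of $\zeta\in\R^{2n}$ such that
\begin{equation}\label{subdiff}
H(t,z')\ge H(t,z)+\zeta^T(z'-z)-\tfrac K2|z'-z|^2\quad\forall z'\in\R^{2n}.
\end{equation}
It is nonempty and reduces to the gradient at points of differentiability. Given $a\in C([0,1],\A)$, we consider the inclusion
\begin{equation}\label{HI}
\dot y(t)\in B_{a(t)}\,\partial H\big(t,T_{a(t)}y(t)\big)\quad\text{for a.a. }t\in[0,1].
\end{equation}
We denote by $\cS_R(H,a)$ the set of its absolutely continuous solutions $y=(x,p)$ such that $|y(t)|\le R$ and $|p(t)|\ge1/R$ for all $t$.

\begin{definition}\label{D-noise}
Let $0<\beta<1$. Let $\xi_{j,i}$, $j\ge0$, $0\le i\le2^j$, be independent random elements of $\A$ with density proportional to $e^{-|\xi|}$, and put
\[
W(t)=\sum_{j=0}^\infty2^{-\beta j}\sum_{i=0}^{2^j}\max\{0,\,1-|2^jt-i|\}\,\xi_{j,i}.
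\]
A random perturbation is a path $a=a_0+\varepsilon W$, where $a_0\in C([0,1],\A)$ and $\varepsilon>0$ are fixed.
\end{definition}

By the Borel--Cantelli lemma, $\max_i|\xi_{j,i}|=O(1+j)$ almost surely. The $j$th term of the series then has $C^\alpha$ norm $O((1+j)2^{(\alpha-\beta)j})$. Hence $W\in C^\alpha$ almost surely for every $\alpha<\beta$. Let $\cF_s$ be the $\sigma$-algebra generated by the $\xi_{j,i}$ with $(i-1)2^{-j}<s$. Then $a$ is adapted to $(\cF_s)$.

We call a positive probability density \emph{$\Lambda$-regular} if its logarithm is $\Lambda$-Lipschitz. This property is preserved by convolution with any probability measure.

\begin{lemma}\label{L-osc}
Suppose that $(A1)$ and $(A2)$ hold. For each $\rho>0$ there is a bounded function $f_\rho(t,z)\ge0$, measurable in $t$ and continuous in $z$, with the following properties:

\noindent $(a)$ $|\zeta'-\zeta''|\le2\rho f_\rho(t,z)$ for all $\zeta',\zeta''$ in the closed convex hull of $\partial H(t,\bar B(z,\rho))$;

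\noindent $(b)$ $\int f_\rho(t,z)\varrho(z)\,dz\le17n^2K(1+\Lambda)$ for every $\Lambda$-regular density $\varrho$ on $\R^{2n}$.
\end{lemma}

\begin{proof}
We omit $t$. Put $G=H+\frac K2|\cdot|^2$, $\tau=2\sqrt{2n}\,\rho$ and
\[
D(z)=\sum_{i=1}^{2n}\big[G(z+\tau e_i)+G(z-\tau e_i)-2G(z)\big],\qquad f_\rho=K+\rho^{-2}D.
\]
Fix $\zeta\in\partial H(z)$. The function $G_0(v)=G(v)-G(z)-(\zeta+Kz)^T(v-z)$ is convex and nonnegative, and its values at the points $z\pm\tau e_i$ add up to $D(z)$. The convex hull of these points contains $\bar B(z,2\rho)$, so $0\le G_0\le D(z)$ on this ball. Hence the subgradients of $G_0$ on $\bar B(z,\rho)$ have norm at most $D(z)/\rho$. If $z'\in\bar B(z,\rho)$ and $\zeta'\in\partial H(z')$, then $\zeta'-\zeta+K(z'-z)$ is such a subgradient. Thus $|\zeta'-\zeta|\le\rho f_\rho(z)$, which gives $(a)$.

Since $|\nabla\varrho|\le\Lambda\varrho$, we have $\int|\varrho(z)-\varrho(z+\tau e_i)|\,dz\le\tau\Lambda$. Therefore
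\begin{align*}
&\int\big[H(z+\tau e_i)+H(z-\tau e_i)-2H(z)\big]\varrho(z)\,dz\\
&\qquad=\int\big[H(z+\tau e_i)-H(z)\big]\big[\varrho(z)-\varrho(z+\tau e_i)\big]dz\le K\tau^2\Lambda.
\end{align*}
The quadratic part of $G$ contributes $K\tau^2$ for each $i$. Summing over $i$ and using $\tau^2=8n\rho^2$, we obtain $(b)$.
\end{proof}

The next lemma says that an adapted Lipschitz motion cannot undo the spreading caused by the noise.

\begin{lemma}\label{L-cond}
Let $a$ be a random perturbation and $K_1\ge1$. Let $y=(x,p)$ be an adapted process with $K_1$-Lipschitz paths and $|p|\ge1/K_1$. Let $f\ge0$ be a bounded continuous function on $\R^{2n}$ such that $\int f\varrho\le K_1(1+\Lambda)$ for all $\Lambda$ and all $\Lambda$-regular $\varrho$. Then
\[
\E\big[\one_{\{|a(t)|\le K_1\}}f(T_{a(t)}y(t))\,\big|\,\cF_s\big]\le C(t-s)^{-\beta},\qquad0\le s<t\le1,
\]
where $C$ depends only on $n$, $K_1$, $\beta$ and $\varepsilon$.
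\end{lemma}

\begin{proof}
Let $j_0$ be the least integer with $2^{1-j_0}\le(t-s)/K_1^2$. For $j\ge j_0$ put $t_j=t-2^{1-j}\ge s$. Let $\cG_j$ be generated by $\cF_{t_j}$ and all $\xi_{j',i}$ with $j'<j$. These $\sigma$-algebras increase with $j$ and contain $\cF_s$.

If $\xi_{j',i}$ contributes to $W(t)$ and $j'\ge j$, then $(i-1)2^{-j'}>t-2^{1-j'}\ge t_j$. Hence the family of these coefficients is independent of $\cG_j$. One of them, of level $j$, enters $a(t)$ with a factor at least $\varepsilon2^{-\beta j-1}$. It follows that, conditionally on $\cG_j$, the variable $a(t)$ has a $\Lambda_j$-regular density $\varrho_j$, where $\Lambda_j=2^{1+\beta j}/\varepsilon$.

Put $\kappa_j=K_1^22^{-j}$, so that $\kappa_j\le1/2$ and $\sum_{j\ge j_0}\kappa_j\le1$. Define $R_j\geq K_1$ and $F_j$ by
\[
1+R_j=(1+K_1)\prod_{i\ge j}(1+\kappa_i)\le6K_1,\qquad F_j=\one_{\{|a(t)|\le R_j\}}f\big(T_{a(t)}y(t_j)\big).
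\]
We compare $F_{j+1}$ with $F_j$. Write $(x,p)=y(t_j)$ and $(x',p')=y(t_{j+1})$. Both are $\cG_{j+1}$-measurable, and their distance is at most $K_12^{-j}$. For $v=(M,w)\in\A$ let
\[
\psi(v)=(QM,\ w+x'-x),\qquad Q=I+\frac{p(p'-p)^T}{|p|^2}.
\]
Since $Q^Tp=p'$, we have $T_vy(t_{j+1})=T_{\psi(v)}y(t_j)$. Moreover, $|\psi(v)-v|\le\kappa_j(1+|v|)$, and the Jacobian of $\psi$ is $(\det Q)^n\ge(1-\kappa_j)^n$. If $|v|\le R_{j+1}$, then $|\psi(v)|\le R_j$ and
\[
\varrho_{j+1}(v)\le e^{6K_1\kappa_j\Lambda_{j+1}}\varrho_{j+1}(\psi(v)).
\]
The change of variables $v\mapsto\psi(v)$ now gives
\[
\E[F_{j+1}\,|\,\cG_{j+1}]=\int_{|v|\le R_{j+1}}f\big(T_{\psi(v)}y(t_j)\big)\varrho_{j+1}(v)\,dv
\le\frac{e^{6K_1\kappa_j\Lambda_{j+1}}}{(1-\kappa_j)^n}\,\E[F_j\,|\,\cG_{j+1}].
\]
We have $\kappa_j\Lambda_{j+1}=O(2^{-(1-\beta)j})$ and $\beta<1$, so the product of these factors is bounded. Hence $\E[F_j|\cF_s]\le C\,\E[F_{j_0}|\cF_s]$ for all $j\ge j_0$. By Fatou's lemma, the conditional expectation in the statement has the same bound.

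It remains to estimate $F_{j_0}$. Write $(x,p)=y(t_{j_0})$. The map $v\mapsto T_v(x,p)$ is affine, and translating $v$ by $(p\zeta_2^T/|p|^2,\zeta_1)$ translates its image by $\zeta$. This translation of $v$ has norm at most $K_1|\zeta|$. Integration over the fibers shows that the image of $\varrho_{j_0}$ is $K_1\Lambda_{j_0}$-regular. Thus $\E[F_{j_0}|\cG_{j_0}]\le K_1(1+K_1\Lambda_{j_0})$. Since $2^{j_0}<4K_1^2/(t-s)$, the lemma follows.
\end{proof}

We can now state the result on \eqref{HI}. It covers all solutions, including those which depend on the future of the noise, as optimal trajectories do.

\begin{theorem}\label{T-HI}
Suppose that $(A1)$ and $(A2)$ hold and that $a$ is a random perturbation. With probability one, the following assertions hold for every $R\ge1$:

\noindent $(a)$ For each $\gamma\in(0,1)$ there is $C$ such that $\|y-y'\|_0\le C|y(0)-y'(0)|^\gamma$ for all $y,y'\in\cS_R(H,a)$.

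\noindent $(b)$ For each $y\in\cS_R(H,a)$, the set $\partial H(t,T_{a(t)}y(t))$ is a singleton for a.a. $t$.
\end{theorem}

\begin{proof}
The sets $\cS_R(H,a)$ increase with $R$. It is therefore enough to fix an integer $R$ and a rational $\gamma$, and to prove the assertions almost surely on the event $\{\|a\|_0\le R\}$.

\medskip
\noindent{\it Step 1. Adapted reference paths.}
For $N\ge1$ put $\delta=2^{-N}$ and $\nu=\lceil(1-\gamma)N\rceil$, so that $2^\nu\delta\le2\delta^\gamma$. Let $Z_N$ be a $\delta/2$-net in $\{|y|\le R,\ |p|\ge1/R\}$ with $O(2^{2nN})$ points. Let $H_\delta$ be a mollification of $H$ in $z$ with kernel supported in $\bar B(0,\delta)$. Its gradient at $z$ lies in the closed convex hull of $\partial H(t,\bar B(z,\delta))$. Choose a Lipschitz function $\chi\colon\R^n\to[0,1]$ which vanishes for $|p|\le1/(4R)$ and equals one for $|p|\ge1/(2R)$. For $y_0\in Z_N$, let $\hat y=(\hat x,\hat p)$ solve
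\[
\dot{\hat y}=\one_{\{|a(t)|\le R\}}\,\chi(\hat p)\,B_{a(t)}\nabla H_\delta(t,T_{a(t)}\hat y),\qquad\hat y(0)=y_0.
\]
The right-hand side is bounded and Lipschitz in $\hat y$. Hence $\hat y$ is well defined and adapted. It is $RK$-Lipschitz and satisfies $|\hat p|\ge1/(4R)$. Put
\[
\rho_i=2^iR\delta,\qquad X_i(t)=\one_{\{|a(t)|\le R\}}f_{\rho_i}\big(t,T_{a(t)}\hat y(t)\big).
\]
Lemmas \ref{L-osc} and \ref{L-cond} give $\E[X_i(t)|\cF_s]\le C(t-s)^{-\beta}$, with $C$ independent of $i$, $N$ and $y_0$.

\medskip
\noindent{\it Step 2. The exceptional events.}
Let $\Delta=\{0=t_0<t_1<\dots<t_\nu<1\}$. Conditioning successively, we get, for any indices $i_1,\dots,i_\nu$,
\begin{equation}\label{moment}
\E\int_\Delta\prod_{j=1}^\nu X_{i_j}(t_j)\,dt\le C^\nu\int_\Delta\prod_{j=1}^\nu(t_j-t_{j-1})^{-\beta}dt=\frac{(C\,\Gamma(1-\beta))^\nu}{\Gamma(1+(1-\beta)\nu)}.
\end{equation}
Consider the inequalities
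\begin{equation}\label{good}
\int_\Delta\prod_{i=1}^\nu X_i(t_i)\,dt<(4R^2)^{-\nu},\qquad\int_0^1X_\nu(t)\,dt<\nu.
\end{equation}
If the second fails, then $\int_\Delta\prod_jX_\nu(t_j)\,dt\ge\nu^\nu/\nu!\ge1$. By \eqref{moment}, Markov's inequality and Stirling's formula, the probability that \eqref{good} fails is $O(e^{-cN\log N})$ for some $c>0$. This remains summable after multiplication by the cardinality of $Z_N$. Thus, almost surely, there is $N_0$ such that \eqref{good} holds for all $N\ge N_0$ and all $y_0\in Z_N$. We increase $N_0$ so that $2^\nu\delta\le1/(2R)$ for $N\ge N_0$.

\medskip
\noindent{\it Step 3. Comparison with an arbitrary solution.}
Let $N\ge N_0$, $y\in\cS_R(H,a)$ and $|y(0)-y_0|\le\delta$. Suppose that $|y(t)-\hat y(t)|\le2^i\delta$ with $0\le i\le\nu$. Then $\chi(\hat p(t))=1$ and $|T_{a(t)}y(t)-T_{a(t)}\hat y(t)|\le\rho_i$. By Lemma \ref{L-osc}$(a)$, at almost all such times,
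\begin{equation}\label{speed}
|\dot y(t)-\dot{\hat y}(t)|\le2R\rho_iX_i(t)=2^{i+1}R^2\delta\,X_i(t).
\end{equation}
Assume that $|y-\hat y|$ reaches $2^\nu\delta$. For $0\le i\le\nu$, let $s_i$ be the first time at which it equals $2^i\delta$. Integrating \eqref{speed} over $[s_{i-1},s_i]$, we find $\int_{s_{i-1}}^{s_i}X_i\ge1/(4R^2)$ for $i=1,\dots,\nu$. The product of these inequalities contradicts the first part of \eqref{good}. Hence
\begin{equation}\label{close}
\|y-\hat y\|_0<2^\nu\delta\le2\delta^\gamma.
\end{equation}
If $|y(0)-y'(0)|\le\delta/2$, then both initial values are within $\delta$ of one point of $Z_N$, and so $\|y-y'\|_0\le4\delta^\gamma$. This holds for every $N\ge N_0$, and $\cS_R(H,a)$ is bounded. Assertion $(a)$ follows.

By \eqref{close} and Lemma \ref{L-osc}$(a)$, the diameter of $\partial H(t,T_{a(t)}y(t))$ is at most $2\rho_\nu X_\nu(t)$. By \eqref{good}, this majorant has integral at most $4R\nu\delta^\gamma$, which tends to zero as $N\to\infty$. This proves $(b)$.
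\end{proof}

\begin{remark}{\rm
The iteration \eqref{moment} goes back to Khas'minskii \cite{Khas}. Comparison of arbitrary solutions with adapted ones is used by Shaposhnikov \cite{Shap} in his proof of Davie's theorem. Nonnegativity of a singular coefficient is exploited, in a different setting, in \cite{BLM}. In Lemma \ref{L-cond} it allows the errors at successive scales to be treated as factors close to one, and their product converges for all $\beta<1$.}
\end{remark}

\section{Main results}

Put $U(t,x)=\{u\in\R^m: g(t,x,u)\le0\}$. The case $r=0$, in which $U(t,x)=\R^m$, is allowed. We use the following assumptions.
\begin{enumerate}
\item[$(H1)$] The mappings $\varphi$, $g$ and $L=(L_1,\dots,L_k)$ are measurable in $t$ and of class $C^2$ in $(x,u)$. They and their first and second derivatives in $(x,u)$ are bounded on bounded subsets of $[0,1]\times\R^n\times\R^m$. The mappings $h$ and $\ell=(\ell_1,\dots,\ell_k)$ are of class $C^2$.
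\item[$(H2)$] For each $R>0$ there is $\mu>0$ with the following property. If $t\in[0,1]$, $|x|,|u|\le R$, $u\in U(t,x)$ and $I=\{j:g_j(t,x,u)\ge-\mu\}$, then
\[
\Big|\sum_{j\in I}\theta_j\nabla_ug_j(t,x,u)\Big|\ge\mu|\theta|\quad\forall\theta\in\R^I.
\]
\item[$(H3)$] There is $c>0$ such that $|u|\le c$ and $|\varphi(t,x,u)|\le c(1+|x|)$ whenever $u\in U(t,x)$.
\end{enumerate}
Assumption $(H2)$ involves only the nearly active constraints, so it allows two-sided control bounds. Unlike the rank condition of \cite{AK}, it is imposed at all admissible points. It involves neither the dynamics nor the endpoint constraints. Assumption $(H3)$ is not needed in Theorems \ref{T-ext} and \ref{T-KKT}. All three assumptions are preserved by \eqref{pert}.

A process $(x,u)$ of ${\rm P}(a,A,b)$ is \emph{admissible} if it satisfies the state equation and the mixed constraints. It is \emph{feasible} if it also satisfies the endpoint constraints. The symbol $[t]$ indicates evaluation at $(t,x(t),u(t))$.

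\begin{definition}\label{D-Pareto}
A feasible process $(\bar x,\bar u)$ is a local weak Pareto solution in the sense of Pontryagin if, for every $R>\|\bar u\|_\infty$, there is $\epsilon>0$ such that no feasible process with $\|u\|_\infty\le R$ and $\|x-\bar x\|_0+\|u-\bar u\|_1\le\epsilon$ satisfies $J_i(x,u)<J_i(\bar x,\bar u)$ for all $i$.
\end{definition}

This class contains all global weak Pareto solutions, and all those which are local with respect to the uniform norm of the state or the $L^1$ norm of the control.

\begin{definition}\label{D-mult}
A multiplier of a feasible process of ${\rm P}(a,A,b)$ consists of $(\lambda,l)\in(\R^k_+\times\R^q)\setminus\{0\}$, an absolutely continuous $p\colon[0,1]\to\R^n$ and $\theta\in L^\infty([0,1],\R^r)$ which satisfy the following conditions:

\noindent $(i)$ (the adjoint equation)
\[
\dot p(t)=-\varphi^a_x[t]^Tp(t)+L_x[t]^T\lambda+g^a_x[t]^T\theta(t)\quad\text{a.e.};
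\]
\noindent $(ii)$ (stationarity and complementarity)
\[
L_u[t]^T\lambda-\varphi^a_u[t]^Tp(t)+g^a_u[t]^T\theta(t)=0,\qquad\theta(t)\ge0,\qquad\theta(t)^Tg^a[t]=0\quad\text{a.e.};
\]
\noindent $(iii)$ (the maximum condition) for a.a. $t$, the point $u(t)$ maximizes $p(t)^T\varphi^a(t,x(t),\cdot)-\lambda^TL(t,x(t),\cdot)$ on $U(t,x(t)+w(t))$;

\noindent $(iv)$ (the endpoint conditions)
\[
p(1)=-\ell'(x(1))^T\lambda-(h'(x(1))+A)^Tl,\qquad l_i\ge0\ \ (i\le q_0),\qquad l_ih_i^{A,b}(x(1))=0\ \ (i\le q).
\]
The triple $(a,A,b)$ is normal if no feasible process has a multiplier with $\lambda=0$.
\end{definition}

Normality does not depend on the objectives. From $(H2)$, $(ii)$ and $(i)$ we get
\begin{equation}\label{linear}
|\theta(t)|+|\dot p(t)|\le C(|p(t)|+|\lambda|),
\end{equation}
where $C$ depends only on the data and on bounds for $a$, $x$ and $u$. By an \emph{extremal} we mean an admissible process, with any initial state, together with $p\not\equiv0$ and $\theta$ which satisfy $(i)$--$(iii)$ for $\lambda=0$. By \eqref{linear} and Gronwall's inequality, such a $p$ vanishes nowhere.

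We shall use the maximum principle in the following known form.

\begin{lemma}\label{L-PMP}
Under $(H1)$ and $(H2)$, every local weak Pareto solution of ${\rm P}(a,A,b)$ in the sense of Pontryagin has a multiplier.
\end{lemma}

\begin{proof}
This is \cite[Theorem 3.1]{BDP} (see also \cite{CdP}), applied to the minimization of a constant state $s$ under the additional endpoint constraints $J_i(x,u)-J_i(\bar x,\bar u)\le s$, with the integrals written as states. That theorem assumes the inward condition: $g^a[t]+g_u^a[t]v(t)$ is negative and bounded away from zero for some bounded measurable $v$. It gives the maximum condition on the closure of the set of strictly feasible control values.

For $u\in U(t,x)$, let $G$ be the matrix with rows $\nabla_ug_j^T$, $j\in I$, and put $G^+=G^T(GG^T)^{-1}$ and $e=(1,\dots,1)^T$. By $(H2)$, $\|G^+\|\le1/\mu$. A small positive multiple of $-G^+e$ gives the inward condition. The same direction shows that the strictly feasible values are dense in $U(t,x)$. Finally, if $(\lambda,l)=0$, then $p$ and $\theta$ vanish by \eqref{linear}, and the whole multiplier is trivial. Hence $(\lambda,l)\ne0$.
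\end{proof}

The next lemma connects extremals with the inclusion of Section 2.

\begin{lemma}\label{L-Ham}
Suppose that $(H1)$ and $(H2)$ hold. For each integer $R\ge1$ there are $K$ and a function $H_R$, depending only on $\varphi$, $g$ and $R$, which satisfy $(A1)$, $(A2)$ and the following assertions. Let $z=(x,p)$, $|z|,|u|\le R$ and $u\in U(t,x)$.

\noindent $(a)$ If $u$ maximizes $p^T\varphi(t,x,\cdot)$ on $U(t,x)$, then $\varphi(t,x,u)$ is the second component of an element of $\partial H_R(t,z)$.

\noindent $(b)$ Let $0\le\epsilon\le1$ and let $u$ maximize this function up to $\epsilon$. Suppose that $\theta\ge0$, $\theta^Tg=0$ and $|\varphi_u^Tp-g_u^T\theta|\le\epsilon$ at $(t,x,u)$. Then $\zeta=(\varphi_x^Tp-g_x^T\theta,\ \varphi)$ satisfies
\begin{equation}\label{epssub}
H_R(t,z')\ge H_R(t,z)+\zeta^T(z'-z)-\tfrac K2|z'-z|^2-K\epsilon\quad\forall z'\in\R^{2n}.
\end{equation}
\end{lemma}

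\begin{proof}
Choose a smooth compactly supported function $\chi(z,u)$ with values in $[0,1]$ which equals one near $\{|z|,|u|\le R\}$. Choose $c_0$ such that $c_0+p^T\varphi\ge0$ on its support for all $t$. Put
\[
\Psi(t,z,u)=\chi(z,u)\big(c_0+p^T\varphi(t,x,u)\big),\qquad H_R(t,z)=\sup\big(\{0\}\cup\{\Psi(t,z,u):u\in U(t,x)\}\big).
\]
Since strictly feasible values are dense in $U(t,x)$, the supremum can be restricted to $u\in\mathbb Q^m$. Hence $H_R$ is measurable in $t$.

Let $(z,u)\in{\rm supp}\,\chi$ with $u\in U(t,x)$, and let $I$, $G^+$ and $e$ be as above. For $z'=(x',p')$ put
\[
u'=u-G^+\big(g_{I,x}(x'-x)+c_1|x'-x|^2e\big),
\]
with $u'=u$ if $I$ is empty. If $c_1|x'-x|\le1$, then $|u'-u|\le C|x'-x|$ with $C$ independent of $c_1\ge1$. Taylor's formula then gives $g_j(t,x',u')\le g_j(t,x,u)$ for $j\in I$, provided $c_1$ is large. The other constraints stay negative for small $|x'-x|$. Thus $u'\in U(t,x')$ for $|z'-z|\le\rho_0$, where $\rho_0>0$ is uniform. For these $z'$,
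\begin{equation}\label{parab}
H_R(t,z')\ge\Psi(t,z,u)+\zeta_0^T(z'-z)-C|z'-z|^2,\qquad\zeta_0^T=(\Psi_x-\Psi_uG^+g_{I,x},\ \Psi_p).
\end{equation}
Since $H_R\ge0$ and $\Psi$, $\zeta_0$ are bounded, \eqref{parab} holds for all $z'$ after $C$ is increased. So $H_R(t,\cdot)$ is the supremum of zero and of these paraboloids, and $(A2)$ holds for $K\ge2C$. Taking $z'=z+\zeta/K$ in \eqref{subdiff}, we see that every subgradient satisfies $|\zeta|^2\le2K\sup H_R$. This gives $(A1)$ for large $K$.

In case $(a)$ we have $H_R(t,z)=\Psi(t,z,u)$, so $\zeta_0\in\partial H_R(t,z)$. Its second component is $\varphi$. In case $(b)$ we have $H_R(t,z)\le\Psi(t,z,u)+\epsilon$. Moreover, $\theta$ vanishes outside $I$, so $\Psi_uG^+=\theta_I^T+O(\epsilon)$ and $\zeta_0=\zeta+O(\epsilon)$. Since $\epsilon|z'-z|\le\epsilon+|z'-z|^2$, inequality \eqref{epssub} follows from \eqref{parab} for large $K$.
\end{proof}

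In what follows, ``with probability one'' always refers to the event on which Theorem \ref{T-HI} holds for all the functions $H_R$. This event does not depend on $x_0$, $h$ or the objectives.

\begin{theorem}\label{T-ext}
Suppose that $(H1)$ and $(H2)$ hold and that $a$ is a random perturbation. With probability one, the extremals of the perturbed system have the following properties:

\noindent $(a)$ (uniqueness) The path $y=(x,p)$ is determined by $y(0)$. Among the extremals with $|x|,|u|,|p|,1/|p|\le R$, the map $y(0)\mapsto y\in C([0,1],\R^{2n})$ is H\"older continuous with every exponent less than one.

\noindent $(b)$ (no singular arcs) Along each extremal and for a.a. $t$, all maximizers in $(iii)$ give the same velocity.

\noindent $(c)$ (the Sard property) For every $x_0$, the terminal states of the extremals issuing from $x_0$ form a set of dimension at most $n-1$.
\end{theorem}

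\begin{proof}
Take an extremal and apply Lemma \ref{L-Ham}$(b)$ with $\epsilon=0$ at $z=T_{a(t)}y(t)$. The state equation and $(i)$ read $\dot y=B_{a(t)}\zeta$. Hence $y\in\cS_{R'}(H_{R'},a)$ for all $R'$ above a threshold which depends only on $\|a\|_0$ and on bounds for $|x|$, $|u|$, $|p|$ and $1/|p|$. Theorem \ref{T-HI}$(a)$ gives $(a)$.

By Theorem \ref{T-HI}$(b)$ and Lemma \ref{L-Ham}$(a)$, for a.a. $t$ all maximizers of norm at most $R'$ give the same velocity. Letting $R'\to\infty$, we obtain $(b)$.

For $(c)$ we may scale $(p,\theta)$ so that $|p(0)|=1$. By $(a)$, the set in question is a countable union of images of subsets of the unit sphere under maps which are $\gamma$-H\"older for all $\gamma<1$. Each image has dimension at most $(n-1)/\gamma$, and $(c)$ follows.
\end{proof}

The following theorem gives the KKT conditions with no controllability assumption and no qualification of the endpoint constraints.

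\begin{theorem}\label{T-KKT}
Suppose that $(H1)$ and $(H2)$ hold and that $a$ is a random perturbation. With probability one, for every $x_0$ and every $h\in C^2(\R^n,\R^q)$, $q\ge1$, there is a set $\cN\subset\R^{q\times n}\times\R^q$ with
\[
\dim\cN\le q(n+1)-1
\]
such that $(a,A,b)$ is normal for all $(A,b)\notin\cN$. For these $(A,b)$, for every $k$ and all objectives satisfying $(H1)$, each local weak Pareto solution of ${\rm P}(a,A,b)$ in the sense of Pontryagin satisfies $(i)$--$(iv)$ with $|\lambda|=1$.
\end{theorem}

\begin{proof}
Put
\[
\Sigma=(\R^n\times\{0\})\cup\bigcup_{R=1}^\infty\big\{y(1):y=(x,p)\in\cS_R(H_R,a),\ x(0)=x_0\big\}.
\]
By Theorem \ref{T-HI}$(a)$, each set in the union is a $\gamma$-H\"older image of a subset of $\R^n$ for every $\gamma<1$. Thus $\dim\Sigma\le n$. Let $\cN$ be the set of $(A,b)$ for which there are $(x,p)\in\Sigma$ and $l\in\R^q$ such that
\begin{equation}\label{bad}
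\max_i|l_i|=1,\qquad p=-(h'(x)+A)^Tl,\qquad l_ih_i^{A,b}(x)=0\quad(i=1,\dots,q).
\end{equation}
Suppose that a feasible process has a multiplier with $\lambda=0$, scaled so that $\max_i|l_i|=1$. Either $p\equiv0$ or we have an extremal. In both cases $(x(1),p(1))\in\Sigma$, and so $(A,b)\in\cN$.

To estimate $\dim\cN$, we split $\cN$ into finitely many parts according to the support $I$ of $l$, an index $i_0$ with $|l_{i_0}|=1$, and the sign of $l_{i_0}$. On each part, \eqref{bad} determines the row $i_0$ of $A$ and then the numbers $b_i$, $i\in I$. They are $C^1$ functions of $(x,p)$, of the $l_i$ with $i\in I\setminus\{i_0\}$, of the other rows of $A$ and of the $b_i$ with $i\notin I$. Apart from $(x,p)$, the number of these variables is
\[
d=(|I|-1)+n(q-1)+(q-|I|)=q(n+1)-n-1.
\]
Each part therefore lies in a locally Lipschitz image of $\Sigma\times\R^d$. This product has dimension at most $n+d=q(n+1)-1$ (see \cite[Chapter 7]{Falconer}). The last assertion follows from Lemma \ref{L-PMP}.
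\end{proof}

\begin{remark}{\rm
The theorem shows that \emph{all} multipliers have $\lambda\ne0$. Hence second-order necessary conditions in Pontryagin form, such as those of \cite{BDP}, are also of KKT type whenever they apply.

The theorem does not extend to solutions which are local only in the $L^\infty$ norm of the control, as in \cite{AK}. Take $n=m=k=1$, $r=0$, $x_0=0$, $J=\int_0^1u\,dt$ and the constraint $x(1)\le1/2$. Let $\varphi=\varphi(u)$ have strict local minima at $0$ and $1$, with $\varphi(0)=0$ and $\varphi(1)=1$. For every small perturbation \eqref{pert}, some control $\one_{[0,s]}$ makes the constraint active. It is isolated in $L^\infty$ among feasible controls, and $(ii)$ forces $\lambda=0$.}
\end{remark}

To obtain stability and existence results, we need to pass to the limit in approximate extremals.

\begin{lemma}\label{L-limit}
Suppose that $(H1)$--$(H3)$ hold and that $a_j\to a$ uniformly. Let $(x_j,u_j)$ be admissible for $a_j$, with $x_j(0)=x_0$. Let $(p_j,\theta_j)$ satisfy $(i)$--$(iii)$ with $\lambda^TL$ replaced by functions $L^{(j)}$ which tend to zero uniformly on bounded sets, together with their first derivatives in $(x,u)$. If the sequence $p_j(1)$ is bounded, then a subsequence of $(x_j,p_j)$ converges uniformly to a path $y=(x,p)$ such that either $p\equiv0$ or $y\in\cS_R(H_R,a)$ for all large $R$.
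\end{lemma}

\begin{proof}
By $(H3)$, the $x_j$ and $u_j$ are uniformly bounded. As in \eqref{linear}, $|\theta_j|+|\dot p_j|\le C(|p_j|+\epsilon_j)$ with $\epsilon_j\to0$. Hence the paths $y_j=(x_j,p_j)$ are uniformly bounded and uniformly Lipschitz, and we may assume that they converge uniformly. The limit satisfies $|\dot p|\le C|p|$, so $p$ vanishes everywhere or nowhere.

For large $R$, Lemma \ref{L-Ham}$(b)$ gives uniformly bounded measurable $\zeta_j$ which satisfy \eqref{epssub} at $z=T_{a_j(t)}y_j(t)$ with errors tending to zero, and $\dot y_j-B_{a_j}\zeta_j\to0$ in $L^\infty$. Let $\zeta$ be a weak$^*$ limit of a subsequence of $(\zeta_j)$. Then $\dot y=B_a\zeta$. For each $z'\in\mathbb Q^{2n}$, inequality \eqref{epssub} passes to the limit almost everywhere. Hence $\zeta(t)\in\partial H_R(t,T_{a(t)}y(t))$ a.e., and the lemma follows.
\end{proof}

\begin{theorem}\label{T-compact}
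Suppose that $(H1)$--$(H3)$ hold.

\noindent $(a)$ Let $a$ be a random perturbation and let $\cN$ be the set constructed in Theorem \ref{T-KKT}. With probability one, for each $(A,b)\notin\cN$ and each choice of objectives there are $C$ and a neighborhood of $(a,A,b)$ in $C([0,1],\A)\times\R^{q\times n}\times\R^q$ on which all multipliers of all feasible processes satisfy
\[
|l|+\|p\|_0+\|\theta\|_\infty\le C|\lambda|.
\]
\noindent $(b)$ For every $\alpha\in[0,1)$, the normal triples contain an open dense subset of $C^\alpha([0,1],\A)\times\R^{q\times n}\times\R^q$.

\noindent $(c)$ Let $a$ be a random perturbation. With probability one, for every $x_0$ the reachable set
\[
\mathcal R=\{x(1):(x,u)\text{ is admissible}\}
\]
is compact. In particular, if $L=0$ and ${\rm P}(a,A,b)$ has a feasible process, then it has a global Pareto solution.
\end{theorem}

\begin{proof}
$(a)$. By \eqref{linear} and $(iv)$, it is enough to bound $l$. If no such bound holds, there are $(a_j,A_j,b_j)\to(a,A,b)$ and multipliers with $\max_i|l_{j,i}|=1$ and $\lambda_j\to0$. We apply Lemma \ref{L-limit} with $L^{(j)}=\lambda_j^TL$ and pass to the limit in $(iv)$. This gives \eqref{bad} at the point $(x(1),p(1))\in\Sigma$, contrary to $(A,b)\notin\cN$.

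$(b)$. Fix $a_0\in C^\alpha$ and $\beta\in(\alpha,1)$. Almost surely, $W\in C^\alpha$ and assertion $(a)$ holds for all the paths $a_0+W/j$, $j\ge1$. These paths converge to $a_0$ in $C^\alpha$, and the corresponding sets $\cN$ have empty interior. The neighborhoods given by $(a)$ consist of normal triples. Their union is open and dense.

$(c)$. By $(H3)$, $\mathcal R$ is bounded. Suppose that $\bar x\in\overline{\mathcal R}\setminus\mathcal R$. The set $\mathcal U$ of admissible controls is bounded in $L^\infty$. By Gronwall's inequality it is closed in $L^2$, and $u\mapsto x(1)$ is continuous on it. The function $u\mapsto|x(1)-\bar x|$ is positive on $\mathcal U$ and has infimum zero.

We apply the Borwein--Preiss variational principle \cite[Theorem 2.5.2]{BZ} on the complete metric space $\mathcal U$, with the squared $L^2$ distance as gauge and weights of sum $1/j$. It gives $u_j\in\mathcal U$ with $|x_j(1)-\bar x|\le1/j$, and a countable convex combination $v_j$ of elements of $\mathcal U$, such that $u_j$ minimizes
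\[
|x(1)-\bar x|+\frac1j\int_0^1|u(t)-v_j(t)|^2dt
\]
on $\mathcal U$. The $v_j$ are uniformly bounded, and the terminal cost is smooth near $x_j(1)\ne\bar x$. There is no endpoint constraint, so Lemma \ref{L-PMP} gives a multiplier with $\lambda=1$ and $|p_j(1)|=1$. Lemma \ref{L-limit} now gives a path $y=(x,p)$ with $x(0)=x_0$ and $x(1)=\bar x$ which belongs to $\cS_R(H_R,a)$ for all large $R$.

For a.a. $t$ the compact set $U(t,x(t)+w(t))$ is nonempty, because it contains the cluster points of $u_j(t)$ along the chosen subsequence. So $p(t)^T\varphi^a(t,x(t),\cdot)$ has a maximizer $v$ on it. By Theorem \ref{T-HI}$(b)$ and Lemma \ref{L-Ham}$(a)$, we have $\dot x(t)=\varphi^a(t,x(t),v)$ for a.a. $t$. Filippov's selection lemma yields an admissible control with trajectory $x$. Hence $\bar x\in\mathcal R$, a contradiction.

If $L=0$, a minimizer of $\sum_i\ell_i$ on the compact set of feasible terminal states gives a Pareto solution.
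\end{proof}

The link between abnormal extremals and relaxation, which underlies $(c)$, goes back to Warga \cite{Warga}. Integral costs are covered by $(c)$ if they are written as additional states before the system is perturbed.

\medskip
We now show that assertion $(b)$ fails for Lipschitz paths. The example combines Kupka's idea of encoding digits in critical points \cite{Kupka65} with a horseshoe whose branches overlap in one further coordinate, as in the blenders of Bonatti and D\'iaz \cite{BD}.

\begin{theorem}\label{T-sharp}
There are $\delta>0$ and a constraint system with $n=m=2$ and $r=q=q_0=1$, satisfying $(H1)$--$(H3)$ and with data Lipschitz in $t$, such that no triple $(a,A,b)$ with $a$ Lipschitz and
\begin{equation}\label{Lipsmall}
\|a-a_{\rm id}\|_0+\|\dot a\|_\infty+|A|+|b|\le\delta
\end{equation}
is normal.
\end{theorem}

\begin{proof}
\noindent{\it Step 1. A convex Hamiltonian with a horseshoe.}
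Choose $G\in C^\infty(\R)$ with bounded derivative such that
\[
G(P)=2d+24(P-d)\quad\text{for }|P-d|\le\tfrac13,\ d\in\{0,1\},\qquad\int_0^1G(P)\,dP=-3.
\]
For $Y=(X,P)\in\R^2$ put $\Phi(Y)=(P/4,\ G(P)-4X)$. This map fixes the points $Y^d=(d/4,d)$, $d=0,1$. It is the shear $(X,P)\mapsto(X-G(P)/4,P)$ followed by the time-$\pi/2$ flow of the Hamiltonian $P^2/8+2X^2$. Hence it is the time-one map of a smooth Hamiltonian $\cH_0(\sigma,Y)$ which is $1$-periodic in $\sigma$ and has bounded Hessian in $Y$.

Let $O_\sigma$ be the rotation flow of $\pi N|Y|^2$, where $N$ is a large integer. Then
\[
\cH(\sigma,Y)=\pi N|Y|^2+\cH_0(\sigma,O_\sigma^{-1}Y)
\]
is $1$-periodic in $\sigma$ and strongly convex in $Y$. The flow of $X'=\cH_P$, $P'=-\cH_X$ is the flow of $\cH_0$ followed by $O_\sigma$, so its time-one map is still $\Phi$.

Put $\psi=\cH-P\cH_P$, and let $S(Y)$ be the integral of $\psi$ over $0\le\sigma\le1$ along the orbit from $Y$. The first variation formula for the action gives
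\[
dS=P\,dX-\Phi^*(P\,dX)=d(XP)-\tfrac14G(P)\,dP.
\]
After adding a constant to $\cH$, we have $S(Y^0)=0$ and $S(Y^1)=1$.

\medskip
\noindent{\it Step 2. The control system.}
Let $\cH^*(\sigma,u)=\max_Y(u_1P+u_2X-\cH(\sigma,Y))$, which is a smooth function. For $\omega\ge10$ put
\[
\tau(t)=\frac{|2t-1|}{2\omega},\qquad
\sigma(t)=\begin{cases}-\omega\log(1-2t),&t<1/2,\\ \phantom{-}\omega\log(2t-1),&t>1/2.\end{cases}
\]
Then $dt=\tau\,d\sigma$. The first half of $[0,1]$ corresponds to $\sigma\in[0,\infty)$ and the second to $\sigma\in(-\infty,0]$. Put $\tau_j=e^{-j/\omega}/(2\omega)$ and $T=\sum_{j\ge0}\tau_j^2$. We note that
\begin{equation}\label{tail}
\sum_{i\ge j}\tau_i^2\ge\frac\omega2\,\tau_j^2.
\end{equation}
We take $x_0=0$ and
\[
\varphi(t,x,u)=\big(u_1,\ x_1u_2-\tau(t)\cH^*(\sigma(t),u)\big),\qquad g=|u|^2-\rho^2,\qquad h(x)=\frac T2-x_2,
\]
where $\tau\cH^*=0$ at $t=1/2$. The radius $\rho$ is so large that the controls constructed below lie in the open ball. These data satisfy $(H1)$--$(H3)$. They are Lipschitz in $t$ on bounded sets because $\tau\dot\sigma=1$.

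Let \eqref{Lipsmall} hold and put $\eta=\delta+1/\omega$. We shall take $\omega$ large and then $\delta$ small. The constants below do not depend on $\omega$, $\delta$ or the perturbation.

We look for an extremal with $\theta=0$ and $p_2\equiv1$. Put $\tilde p=M^Tp$, and define $X$ and $P$ by $x_1+w_1=\tau X$ and $\tilde p_1/\tilde p_2=\tau P$. Equivalently,
\begin{equation}\label{back}
x_1=\tau X-w_1,\qquad p_1=\frac{M_{22}\tau P-M_{21}}{M_{11}-M_{12}\tau P}.
\end{equation}
For bounded $P$ and small $\delta$ we have $\tilde p_2>0$, and $p^T\varphi^a=\tilde p_2\tau(Pu_1+Xu_2-\cH^*)$. Thus $(ii)$ and $(iii)$ hold with $u=(\cH_P,\cH_X)$, and then $\varphi^a=M(\cH_P,\tau\psi)^T$. The equation for $x_1$ and the adjoint equation $\dot p=(-\tilde p_2u_2,0)$ are equivalent to
\begin{equation}\label{scaled}
\begin{aligned}
X'&=M_{11}\cH_P+M_{12}\tau\psi+\dot w_1-\dot\tau X,\\
P'&=-(M_{11}-M_{12}\tau P)\cH_X+(1,-\tau P)\,\dot M^TM^{-T}(\tau P,1)^T-\dot\tau P.
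\end{aligned}
\end{equation}
Here primes denote derivatives in $\sigma$ and dots denote derivatives in $t$. Bounded solutions of \eqref{scaled} on the two half-lines join, through \eqref{back}, to a Lipschitz extremal on $[0,1]$, because $\tau(1/2)=0$.

The condition $x_1(0)=0$ prescribes $X$ at $t=0$. With $\lambda=0$ and $l=1/(1-A_2)$, the first condition in $(iv)$ reads $p_1(1)=-A_1/(1-A_2)$ and prescribes $P$ at $t=1$. Both prescribed values are $O(\omega\delta)$, so we may assume that they have modulus at most $1/3$. To obtain an abnormal multiplier of a feasible process, it remains to arrange that
\begin{equation}\label{target}
x_2(1)=\frac{T/2+A_1x_1(1)-b}{1-A_2}.
\end{equation}

\medskip
\noindent{\it Step 3. One extremal for each sequence of digits.}
We use the maximum norm on $D=[-1,1]\times[-\frac13,\frac43]$. On compact sets, \eqref{scaled} differs from the Hamiltonian system of $\cH$ by $O(\eta)$ in the $C^2$ norm with respect to $Y$. Its flow from $\sigma=j$ to $\sigma=j+1$ is therefore $\Phi+E_j$, where $\|E_j\|_{C^1(D)}\le C\eta$. For $d\in\{0,1\}^{\mathbb N}$ consider the equations
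\begin{equation}\label{fix}
X_{j+1}=\frac{P_j}4+E_j^1(Y_j),\qquad P_j=d_j+\frac{P_{j+1}+4X_j-2d_j-E_j^2(Y_j)}{24}\qquad(j\ge0),
\end{equation}
with $X_0$ prescribed. For small $\eta$ the right-hand sides define a map of $D^{\mathbb N}$ into itself with Lipschitz constant at most $1/2$. Its fixed point $(Y_j(d))$ satisfies $|P_j-d_j|\le1/3$. By the form of $G$, it is an orbit of the maps $\Phi+E_j$.

In \eqref{fix}, each $Y_i$ depends only on $Y_{i-1}$, $Y_i$ and $Y_{i+1}$. Also, the constant sequence $Y^{d_*}$ solves the unperturbed equations with constant digit $d_*$. Iterating the contraction estimate $|i-j|$ times, we get
\begin{align}
|Y_i(d)-Y_i(d')|&\le2^{1-(j-i)}\quad(i<j),&&\text{if $d$ and $d'$ agree before the index $j$},\label{decay1}\\
|Y_i(d)-Y^{d_*}|&\le2^{1-(i-j)}+C\eta\quad(i\ge j),&&\text{if $d_i=d_*$ for all $i\ge j$}.\label{decay2}
\end{align}
On the second half we solve \eqref{fix} for $j\le-1$, with all digits zero and $P_0$ prescribed. In the same way we get one orbit $(\bar Y_j)_{j\le0}$ with $|\bar Y_j-Y^0|\le2^{1-|j|}+C\eta$. We use this orbit for every $d$. Then $x_1(1)$ is bounded and independent of $d$, and the right-hand side of \eqref{target} is a fixed number $T/2+O(\delta)$.

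\medskip
\noindent{\it Step 4. The values of $x_2(1)$ fill an interval.}
Put $\vartheta=M_{21}/M_{11}$. Then $\dot x_2=\vartheta\dot x_1+(\det M/M_{11})\tau\psi$, and integration by parts gives
\[
x_2(1)=\vartheta(1)x_1(1)+\int_0^1\dot\vartheta w_1\,dt+\int_0^1\Big(\frac{\det M}{M_{11}}\psi-\dot\vartheta X\Big)\tau\,dt.
\]
The part of the last integral over $[0,1/2]$ has the form
\[
V(d)=\sum_{j\ge0}\tau_j^2S_j(Y_j(d)),\qquad\|S_j-S\|_{C^1(D)}\le C\eta.
\]
The part over $[1/2,1]$ is a similar sum. It is $O(\eta T)$, by the estimate for $\bar Y_j$ and \eqref{tail}. Thus $x_2(1)=V(d)+c$, where $c=O(\delta+\eta T)$ does not depend on $d$.

By \eqref{decay1}, $V$ is continuous in the product topology. By \eqref{decay2} and \eqref{tail},
\[
V(0^\infty)=O(\eta T),\qquad V(1^\infty)=T+O(\eta T).
\]
Let $v$ be a word of length $j$. Using \eqref{decay1} for $i<j$ and \eqref{decay2} for $i>j$, and noting that $e^{2/\omega}\le3/2$, we get
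\begin{equation}\label{overlap}
V(v01^\infty)-V(v10^\infty)\ge(1-C\eta)\sum_{i\ge j}\tau_i^2-C\tau_j^2>0
\end{equation}
when $\omega$ is large and $\delta$ is small.

Suppose that $V(v0^\infty)\le s\le V(v1^\infty)$. If $s\le V(v01^\infty)$, the same inequalities hold for the word $v0$. Otherwise they hold for $v1$, by \eqref{overlap}. By induction and continuity, $V$ takes every value between $V(0^\infty)$ and $V(1^\infty)$. For large $\omega$ and then small $\delta$, the values of $x_2(1)$ therefore cover $[T/4,3T/4]$, and this interval contains the right-hand side of \eqref{target}. The proof is complete.
\end{proof}

\begin{remark}{\rm
Theorem \ref{T-sharp} concerns normality of the constraint system. We do not claim that its abnormal processes are Pareto solutions without KKT multipliers. The case $a=a_{\rm id}$ shows that the parameters $(A,b)$ alone cannot produce normality.}
\end{remark}

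\section{Application to Energy Management with Storage and Emission Targets}

In the smart grid model of \cite[Section 4]{AK}, the states $x_1,x_2,x_3$ are stored energy, grid load and cumulative emissions. The controls $u_1,u_2,u_3$ are the solar, wind and conventional inputs. The four objectives are
\[
J_1=\int_0^1\sum_{i=1}^3c_iu_i^2\,dt,\quad J_2=-\int_0^1(u_1+u_2)\,dt,\quad J_3=x_3(1),\quad J_4=\int_0^1(x_2-x_2^{\rm target})^2dt.
\]
Normality is obtained there by constructing a direction which strictly decreases all inputs. This uses the absence of lower control bounds and the fact that the only endpoint constraint is an upper bound on storage. We keep the objectives and consider the following variant.

\medskip
\noindent 1. System dynamics:
\[
\dot x_1=\eta(u_1+u_2+u_3-x_2),\qquad\dot x_2=f(t,x_2)+\sum_{i=1}^3d_i(t)u_i,\qquad\dot x_3=e(u_3).
\]
The storage law $\eta(\cdot)$ and the emission law $e(\cdot)$ are now arbitrary $C^2$ functions. The $d_i$ are bounded and measurable, $f$ satisfies $(H1)$, and $\eta$ and $f$ have at most linear growth, uniformly in $t$.

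\medskip
\noindent 2. Terminal constraints: $x_3(1)\le x_3^{\max}$ and $x_1(1)=x_1^{\rm target}$.

\medskip
\noindent 3. Path constraints:
\[
0\le u_1\le u_1^{\max},\qquad0\le u_2\le u_2^{\max},\qquad0\le u_3\le c(t,x)-tu_1-tu_2.
\]
Here $u_1^{\max},u_2^{\max}>0$. The capacity $c$ is bounded, satisfies $(H1)$, and obeys $c\ge u_1^{\max}+u_2^{\max}+c_0$ for some $c_0>0$.

\begin{theorem}
For this model and every $\alpha\in[0,1)$, there is an open dense set of triples $(a,A,b)$ in $C^\alpha([0,1],\A)\times\R^{2\times3}\times\R^2$ with the following property. There is $C$ such that every local weak Pareto solution of ${\rm P}(a,A,b)$ in the sense of Pontryagin satisfies $(i)$--$(iv)$ with $|\lambda|=1$ and $|l|+\|p\|_0+\|\theta\|_\infty\le C$.
\end{theorem}

\begin{proof}
Assumptions $(H1)$ and $(H3)$ are immediate. If $2\mu<\min\{u_1^{\max},u_2^{\max},c_0\}$, then at most one constraint from each of the three pairs belongs to the set $I$ of $(H2)$. Up to sign, the corresponding gradients are distinct rows of a lower triangular matrix with unit diagonal and entries in $[0,1]$. Such matrices have uniformly bounded inverses, so $(H2)$ holds for small $\mu$. We take the union of the neighborhoods given by Theorem \ref{T-compact}$(a)$. It is open and dense, as in the proof of Theorem \ref{T-compact}$(b)$. Lemma \ref{L-PMP} supplies the multipliers.
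\end{proof}

Thus, for a generic perturbation, the multipliers of the emission cap and of the storage target are bounded over the entire Pareto set, and no controllability test along the solutions is needed.

\end{document}
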